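# On the Limits of Transforming Autonomous Surrogate Models into Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convenient route to data-driven control is to learn one autonomous time-$h$ map for each of $m$ constant inputs and to combine these models afterwards. We ask how well *any* such combination can perform. We consider finite-horizon open-loop control of control-affine systems with $d$ box-constrained inputs, $k$ bounded derivatives, and full-state models with one-step error $\delta h$. For the usual input sets, including the $2^d$ vertices of the box and all rational grids that span the input space, the smallest worst-case loss has order $\delta+h^k$. Exact models therefore do not give optimal controls, and no finite input set admits a guarantee proportional to $\delta$. A fixed input set beats the order $h^k$ exactly when it avoids an arithmetic resonance, which requires $2d+2$ points. If the inputs may be adapted to $\eta=\delta/h^k\le1$, then $2d$ models cannot beat $h^k$. For $m\ge2d+1$ we prove a lower bound of order $h^k\eta^{k/(k+\gamma)}$, where $\gamma$ is $d/(m-2d-1)$ clipped to $[1,2]$. An explicit choice of inputs attains it up to a logarithmic factor whenever $\eta\ge h^{1/2}$. In this range, $3d+1$ models give the best exponent available to any fixed number of models.

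---

Predicting an autonomous system from data is usually easier than learning how a system responds to inputs. The QuaSiModO framework of Peitz and Bieker [1] exploits this. It replaces the control set $U$ by a finite subset $V$, learns the time-$h$ map of the autonomous system belonging to each $v\in V$, and optimizes over convex combinations of these maps. The result is either interpolated or rounded as in [2]. Bilinear Koopman models are assembled from constant inputs in the same way [3,4,5]. The appeal of the approach is that error bounds for the autonomous models turn into performance guarantees for the control problem.

For control-affine systems, [1] takes $V$ to be the vertices of the box $U$. With the objective normalized as a time average, the bounds (E1) and (E2) of [1] then have order $\delta+h$, where $\delta h$ is the one-step model error. The bound (E3) for interpolated controls contains the model error alone. These bounds are derived in continuous time, whereas the learned objects are time-$h$ maps, which are not affine in the input. Later analyses of sampled models account for this by an $O(h^2)$ error per step [5]. All of these are upper bounds for particular methods. They leave open whether a better combination of the models, or a better choice of $V$, can remove the dependence on $h$.

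The obstruction is visible in two planar systems:
$$\dot y_1=u-\tfrac12,\qquad \dot y_2=\pm h^k\cos(4\pi y_1/h),\qquad u\in[-1,1].$$
Their derivatives up to order $k$ are bounded uniformly in $h$. For $u\in\{-1,0,1\}$ the cosine runs through whole periods in each step, so both systems have the same time-$h$ maps. Starting from the origin with $u=\frac12$, they drift in opposite directions.

Aliasing of sampled vector fields is well known [6,7]. The closest construction is that of Schötz and Siebel [8, Section 3.3]. They obtain a lower bound for estimating an autonomous ODE from a perturbation that is periodic with the sampling step, and they point to a possible link with Diophantine approximation. Sontag, Wang and Megretski [9] show that constant inputs do not identify bilinear systems from outputs at a fixed initial state. In our setting the whole state is observed from every initial condition, and the information is lost through sampling. The idea that averages over incommensurate windows compensate for each other's blind frequencies comes from multichannel deconvolution [10]. Diophantine rates for such averages appear in [11,12]. Here the averages run in different directions, and they act on different functions that are linked only by their affine dependence on $u$.

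We study the smallest loss that any method can guarantee, and obtain three results.

1. For a fixed set $V$ that spans the input space, the loss has order $\delta+h^k$ if $V$ is *resonant*. Otherwise it is $o(h^k)$ when $h\to0$ and $\delta=o(h^k)$ (Theorem 4.1). The standard choices of $V$ are resonant.
2. We prove a lower bound that holds for all sets of $m$ inputs and all model accuracies. For $\delta\ge h^{k+1/2}$ we match it up to a logarithmic factor (Theorem 4.2). The exponent changes at $m=2d+1$, $m=5d/2+1$ and $m=3d+1$.
3. For every finite $V$ and every $h$, the ratio of the loss to the model error is unbounded as $\delta\to0$ (Corollary 4.3).

We are not aware of earlier minimax bounds for this problem. Section 1 fixes the setting. Section 2 constructs the hard systems, and Section 3 derives the matching guarantees. Section 4 combines the two.

## 1 Transformations and their loss

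### 1.1 Systems and models

Fix integers $d\ge1$, $n\ge2$ and $k\ge1$, and let $U=[-1,1]^d$. We denote by $\mathcal G$ the class of systems
$$\dot y=g(y,u)=g_0(y)+\sum_{i=1}^d u_ig_i(y),\qquad y\in\mathbb R^n,$$
such that, for each $u\in U$, the field $g(\cdot,u)$ and its partial derivatives up to order $k-1$ are bounded by $1$ and are $1$-Lipschitz. The case $k=1$ corresponds to the Lipschitz assumption in [1]. We write $\|D^kF\|$ for the largest Lipschitz constant of a derivative of $F$ of order $k-1$.

Let $h=1/p$ with $p\in\mathbb N$. Let $\Phi_u^t$ be the flow under the constant input $u$, and put $\Phi_u=\Phi_u^h$. Given $y_0\in\mathbb R^n$ and a $1$-Lipschitz function $P$, the control problem is
$$J_g^*=\min_{u\in U^p}J_g(u),\qquad J_g(u)=h\sum_{i=0}^{p-1}P(y_{i+1}),\qquad y_{i+1}=\Phi_{u_i}(y_i).\tag{I}$$
This is Problem (I) of [1], multiplied by $h$.

The controller does not know $g$. For each $v$ in a finite set $V\subset U$, it receives a surrogate model $\Phi^r_v:\mathbb R^n\to\mathbb R^n$ with
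$$\sup_y|\Phi_v^r(y)-\Phi_v(y)|\le\delta h,\qquad 0\le\delta\le1.\tag{1}$$

### 1.2 The minimax loss

A *transformation* is any rule that produces a control $u\in U^p$ from $V,h,\delta,P,y_0$ and the surrogate models. There is no restriction on its computational effort. We define
$$R(V,h,\delta)=\inf_{\text{transformations}}\ \sup\ \big(J_g(u)-J_g^*\big),\qquad R_m(h,\delta)=\inf_{|V|\le m}R(V,h,\delta).$$
The supremum runs over $g\in\mathcal G$, $P$, $y_0$ and all models satisfying (1). In $R_m$, the set $V$ may depend on $h$ and $\delta$.

### 1.3 Notation

Unless stated otherwise, the constants $c,C>0$ and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d,n,k,m$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm, and $\|t\|_{\mathbb Z}$ for the distance from $t$ to $\mathbb Z$. Hyperplanes are affine. A *basis* is a set of $d+1$ affinely independent points of $\mathbb R^d$, and $V$ *spans* if it contains a basis. The *width* of a set is the smallest oscillation on it of a linear function with unit gradient.

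For $m\ge2d+1$ we put $s=m-2d-1$ and
$$\gamma=\begin{cases}2,&0\le s\le d/2,\\ d/s,&d/2\le s\le d,\\ 1,&s\ge d.\end{cases}\tag{2}$$

## 2 Lower bounds

A perturbation of the dynamics can hide from the model at $v$ in two ways. Its amplitude can be small at $v$, or it can oscillate an almost integer number of times per step. Both the amplitude and the frequency can be prescribed as affine functions of the input.

### 2.1 Indistinguishable systems

**Lemma 2.1.** *Let $|V|\le m$, $M\ge1$ and $K\in(0,\infty]$. Suppose that there are a hyperplane $H$ meeting $U$ and an affine function $\ell$ with $0<|\nabla\ell|\le M$ such that*
$$\operatorname{dist}(v,H)\,\|\ell(v)\|_{\mathbb Z}\le\frac{|\nabla\ell|}{K}\qquad\text{for all }v\in V.\tag{3}$$
*Then*
$$R(V,h,\delta)\gtrsim\min\{K\delta,\ (h/M)^k\},$$
*where $K\delta=\infty$ if $K=\infty$. Moreover, $R(V,h,\delta)\ge\delta/2$ for every $V$.*

*Proof.* Let $\lambda_H$ be the signed distance to $H$, so that $|\lambda_H|\le2\sqrt d$ on $U$. Let $\nu=\nabla\ell/|\nabla\ell|$. A union of $m+1$ sufficiently thin slabs cannot cover $\frac12U$. Hence there are $c_0=c_0(d,m)\in(0,\frac14)$ and $u^\circ\in\frac12U$ with
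$$|\lambda_H(u^\circ)|\ge2c_0,\qquad|\nu\cdot(u^\circ-v)|\ge2c_0\quad(v\in V).$$
Multiplying $\ell$ by a positive integer preserves (3). We may therefore assume that $Q=|\nabla\ell|$ lies in $[1/c_0,\,2M/c_0]$.

Moving $u^\circ$ by at most $1/Q$ in the direction $\nu$ gives a point $u^*$ with $\ell(u^*)\in\mathbb Z$. After subtracting this integer from $\ell$, we have
$$\ell(u)=Q\,\nu\cdot(u-u^*),\qquad|\lambda_H(u^*)|\ge c_0,\qquad|\ell(v)|\ge c_0Q\quad(v\in V).$$
Both $u^*$ and $u^{**}=u^*+\nu/Q$ lie in $U$.

With $\kappa=1/(4\sqrt d)$, define two systems $g^\pm$ by
$$\dot y_1=\frac{\kappa\,\ell(u)}{Q},\qquad\dot y_2=\pm\varepsilon\,\lambda_H(u)\cos\frac{2\pi Qy_1}{\kappa h},$$
and keep the remaining coordinates constant. Both systems belong to $\mathcal G$ if $\varepsilon\le c(h/M)^k$.

Under the input $u$, the phase $Qy_1/(\kappa h)$ advances by $\ell(u)$ in one step. For $v\in V$, the increment of $y_2$ therefore has modulus at most
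$$\varepsilon h\,|\lambda_H(v)|\,\frac{|\sin\pi\ell(v)|}{\pi|\ell(v)|}\le\varepsilon h\,|\lambda_H(v)|\,\frac{\|\ell(v)\|_{\mathbb Z}}{|\ell(v)|}\le\frac{\varepsilon h}{c_0K}.$$
Suppose that also $\varepsilon\le c_0K\delta$. Then the models that update $y_1$ exactly and leave all other coordinates unchanged satisfy (1) for both systems.

Start at the origin and take $P(y)=y_2$. A transformation returns the same control $u$ for both systems, and $J_{g^+}(u)+J_{g^-}(u)=0$. The constant control $u^*$ has cost $\pm\varepsilon\lambda_H(u^*)(1+h)/2$. The constant control $u^{**}$ has cost zero, since $\ell(u^{**})=1$. Thus $J^*_{g^+}+J^*_{g^-}\le-c_0\varepsilon/2$, and one of the two losses is at least $c_0\varepsilon/4$. Taking $\varepsilon$ as large as allowed proves the first claim.

For the second claim, repeat the last argument with $\dot y_1=\pm\delta u_1$, identity models and $P(y)=y_1$. Both optimal values are at most $-\delta/2$. ∎

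**Remark 2.2.** The identity $J_{g^+}+J_{g^-}=0$ holds for every measurable control. The lower bounds therefore also apply to transformations that switch on a finer grid and, in expectation, to randomized ones.

### 2.2 Arbitrary input sets

The next lemma finds $H$ and $\ell$ for every $V$. Its constants are uniform even for clustered or nearly flat sets. This matters because some of the optimal sets turn out to be clusters.

**Lemma 2.3.** *Let $|V|\le m$ and $M\ge1$. The hypothesis of Lemma 2.1 holds with $K=\infty$ if $m\le2d$, and with some $K\gtrsim M^\gamma$ if $m\ge2d+1$.*

*Proof.* By adding points we may assume $|V|=m$. If $m\le2d$, put up to $d$ points on $H$, and let $\ell$ have unit gradient and vanish at the others.

Now let $m\ge2d+1$. Let $b\le2$ be the width of $V$, attained in the unit direction $\nu$. Take $H$ orthogonal to $\nu$ through a point of $V$, and take any $\ell$ with $|\nabla\ell|=M$. Then (3) holds with $K=M/b$. This settles the case $\gamma=1$. It also settles the case $Mb\le C_1:=5d^{3/2}$, where $K\ge M^2/C_1$. We may thus assume $s<d$ and $Mb>C_1$.

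*Choice of a basis.* Let $B\subset V$ span a simplex of maximal volume, with barycentric coordinates $\lambda_0,\dots,\lambda_d$. Maximality gives $|\lambda_i|\le1$ on $V$, and hence $|\nabla\lambda_i|\le2/b\le M$. The set $V'=V\setminus B$ has $d+s$ points. If it lies in a hyperplane, then that hyperplane and $\ell=\lambda_1$ give $K=\infty$. Otherwise $s\ge1$, and we continue.

*Choice of $H$.* Let $w_0,\dots,w_d\in V'$ span a simplex of maximal volume in $V'$, with barycentric coordinates $\tilde\lambda_i$. Again $|\tilde\lambda_i|\le1$ on $V'$. We have
$$\nu=\sum_{i=1}^d\big(\nu\cdot(w_i-w_0)\big)\nabla\tilde\lambda_i,\qquad|\nu\cdot(w_i-w_0)|\le b,$$
so $|\nabla\tilde\lambda_i|\ge1/(db)$ for some $i$. The hyperplane $H=\{\tilde\lambda_i=0\}$ contains $d$ points of $V'$. The other $s$ points of $V'$ are within distance $db$ of it.

*Choice of $\ell$.* Integer combinations of $\lambda_1,\dots,\lambda_d$ take integer values on $B$. By rounding coefficients, every vector in $\mathbb R^d$ is within $d/b$ of the gradient of such a combination. Put $Z=\lfloor Mb/C_1\rfloor\ge1$. For each $z\in\{0,\dots,Z\}^d$, choose an integer combination $\ell^z$ with $|\nabla\ell^z-3dz/b|\le d/b$. For $z\ne z'$,
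$$d/b\le|\nabla\ell^z-\nabla\ell^{z'}|\le5d^{3/2}Z/b\le M.$$

The values of $\ell^z$ at the $s$ remaining points of $V'$ define a point of $(\mathbb R/\mathbb Z)^s$. Divide this torus into $A^s$ equal cubes, where
$$A=\lceil(Z+1)^{d/s}\rceil-1\gtrsim(Mb)^{d/s}.$$
Since $A^s<(Z+1)^d$, two of the points lie in the same cube. The difference $\ell$ of the corresponding functions is an integer on $B$ and satisfies $\|\ell\|_{\mathbb Z}\le1/A$ at the $s$ remaining points. Consequently,
$$\operatorname{dist}(v,H)\,\|\ell(v)\|_{\mathbb Z}\le\frac{db}{A}\le\frac{b^2}{A}\,|\nabla\ell|\qquad(v\in V).$$
Thus (3) holds with $K=A/b^2\gtrsim M^{d/s}b^{d/s-2}$. Since $1/M\le b\le2$, we obtain $K\gtrsim\min\{M^2,M^{d/s}\}=M^\gamma$. ∎

## 3 Performance guarantees

We now show that the examples of Section 2 are essentially the worst ones. We use the transformation that picks any $\tilde g\in\mathcal G$ consistent with the models and solves (I) for $\tilde g$. This is the usual consistency principle of optimal recovery [13].

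### 3.1 Similarity of consistent systems

The true system $g$ and the selected system $\tilde g$ satisfy
$$\|\Phi_v-\tilde\Phi_v\|_\infty\le2\delta h\qquad(v\in V).\tag{4}$$
The time-$h$ maps are Lipschitz with constant $e^{Ch}$. By the discrete Grönwall inequality, $\sup_{U^p}|J_g-J_{\tilde g}|\lesssim h^{-1}\sup_{u\in U}\|\Phi_u-\tilde\Phi_u\|_\infty$. The loss of a minimizer of $J_{\tilde g}$ is at most $2\sup_{U^p}|J_g-J_{\tilde g}|$. Therefore
$$R(V,h,\delta)\lesssim h^{-1}\sup_{g,\tilde g}\ \sup_{u\in U}\|\Phi_u-\tilde\Phi_u\|_\infty,\tag{5}$$
where $g,\tilde g\in\mathcal G$ range over the pairs satisfying (4). For such a pair we write $G_u=g(\cdot,u)-\tilde g(\cdot,u)$. Grönwall's lemma gives
$$\|\Phi^t_u-\tilde\Phi^t_u\|_\infty\lesssim h\|G_u\|_\infty\qquad(0\le t\le h).\tag{6}$$

**Lemma 3.1.** *Under (4), $\|G_v\|_\infty\lesssim\delta+h^k$ for all $v\in V$. If $V$ contains a basis whose barycentric coordinates are bounded by $\beta$ on $U$, then $R(V,h,\delta)\lesssim\beta(\delta+h^k)$.*

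*Proof.* Fix $y$ and $v$, and put $w(t)=\Phi_v^t(y)-\tilde\Phi_v^t(y)$. Iterating (4) gives $|w(ih)|\lesssim\delta h$ for $i=0,\dots,k$. The derivative $w^{(k)}$ is Lipschitz with a uniform constant. Hence the Taylor polynomial of $w$ of degree $k$ at $0$ is $O(\delta h+h^{k+1})$ at these $k+1$ nodes. Lagrange interpolation shows that its derivative at $0$, which equals $G_v(y)$, is $O(\delta+h^k)$.

Since $G_u$ is affine in $u$, the second claim follows from (5) and (6). ∎

### 3.2 Bound for the linearized problem

To get below $h^k$, we need enough models to detect each oscillation. Let $1\le M\le K$ and $\beta\ge1$. We call $V$ *$(M,K,\beta)$-separating* if, for every affine $\ell$ with $0<|\nabla\ell|\le M$, the set
$$\big\{v\in V:\ \|\ell(v)\|_{\mathbb Z}\ge|\nabla\ell|/K\big\}\tag{7}$$
contains a basis whose barycentric coordinates are bounded by $\beta$ on $U$.

For $u\in U$ put $\bar u=(1,u)$. For functions of $x=(x_0,x')\in\mathbb R\times\mathbb R^d$, define
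$$A_uF(x)=\int_0^1F(x+\tau\bar u)\,d\tau.$$

**Lemma 3.2.** *Let $V$ be $(M,K,\beta)$-separating with $|V|\le m$, and put $L=\beta KM^k$. Let $F_u:\mathbb R^{1+d}\to\mathbb R^n$ depend affinely on $u$. Assume that for all $u\in U$, $v\in V$ and $x$,*
$$\|D^kF_u\|\le1,\qquad\|F_v\|_\infty\le1,\qquad|A_vF_v(x)|\le\zeta\,(1+|x|/L).$$
*Then, for all $u\in U$,*
$$|A_uF_u(0)|\lesssim M^{-k}+\beta K\log(2\beta M)\,\zeta.$$

*Proof.* A complex measure $\mu$ defines the operator $F\mapsto\int F(\cdot+z)\,d\mu(z)$, with symbol $\int e^{2\pi i\xi\cdot z}\,d\mu(z)$. We identify operators with their symbols and use the norm
$$\|\mu\|_*=\int(1+|z|/L)\,d|\mu|(z).$$
This norm is submultiplicative. An operator applied to $A_vF_v$ has value at most $\zeta\|\mu\|_*$ at $x=0$.

We regard a frequency $\xi=(\xi_0,\xi')$ as the affine function $\xi(u)=\xi\cdot\bar u$, whose gradient is $\xi'$. The symbol of $A_u$ is $a(\xi(u))$, where
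$$a(t)=\int_0^1e^{2\pi it\tau}\,d\tau,\qquad2\pi it\,a(t)=e^{2\pi it}-1.$$
For $|w|\lesssim1$, the symbols $a(\xi\cdot w)$ and $e^{2\pi i\xi\cdot w}$ have norm $O(1)$.

Fix a smooth function $\chi$ on $\mathbb R^d$ that equals $1$ on the ball of radius $1/2$ and vanishes outside the unit ball. Put $\chi_r(\xi)=\chi(\xi'/r)$. Let $N=\beta M^k$, so that $L=KN$. For $r\ge1/N$, scaling gives
$$\|\chi_r\|_*\lesssim1,\qquad\|\xi'_j\chi_r\|_*\lesssim r\quad(j=1,\dots,d).\tag{8}$$
Choose $r_0\in[1/N,2/N)$ of the form $2^{-j}M$ with $j\ge0$, and decompose
$$1=(1-\chi_M)+\chi_{r_0}+\sum_r\psi_r,\qquad\psi_r=\chi_r-\chi_{r/2}.$$
The sum runs over the dyadic values $r=2r_0,4r_0,\dots,M$ and has $O(\log(2\beta M))$ terms.

*High frequencies.* The kernel of $\chi$ has integral one, and its moments of positive order vanish. Taylor's formula gives $\|(1-\chi_M)F_u\|_\infty\lesssim M^{-k}$. The same bound holds after applying $A_u$.

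*Low frequencies.* Take a basis $B\subset V$ with barycentric coordinates $\lambda_v$ bounded by $\beta$ on $U$. Then
$$\chi_{r_0}A_uF_u=\sum_{v\in B}\lambda_v(u)\,\chi_{r_0}A_vF_v+\sum_{v\in B}\lambda_v(u)\,(A_u-A_v)\chi_{r_0}F_v.$$
The first sum is $O(\beta\zeta)$ at $x=0$. In the second, $\bar u-\bar v=(0,u-v)$, and $\|\nabla_{x'}\chi_{r_0}F_v\|_\infty\lesssim r_0$ by (8). The second sum is therefore $O(\beta r_0)=O(M^{-k})$.

*Intermediate frequencies.* It remains to prove $|\psi_rA_uF_u(0)|\lesssim\beta K\zeta$ for each $r$. On the support of $\psi_r$ we have $r/4\le|\xi'|\le r$. Put
$$\rho=\frac{r}{4K}\in\Big[\frac1{2L},\frac14\Big].$$
Fix a smooth $\varphi_0$ supported in $(-1,1)$ with $\varphi_0(0)=1$, and let
$$\varphi(t)=\sum_{q\in\mathbb Z}\varphi_0\Big(\frac{t-q}{\rho}\Big)=\sum_{q\in\mathbb Z}c_qe^{2\pi iqt}.$$
Since $c_q=\rho\hat\varphi_0(\rho q)$, we have $\sum_q|c_q|(1+\rho|q|)^2\lesssim1$. Also $\sum_qc_q=\varphi(0)=1$. Hence
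$$\omega(t):=-\sum_qc_q\,\frac{e^{2\pi iqt}-1}{e^{2\pi it}-1}\qquad\text{satisfies}\qquad(e^{2\pi it}-1)\,\omega(t)=1-\varphi(t).$$
The $q$-th quotient is, up to sign, a sum of $|q|$ exponentials with frequencies of modulus at most $|q|$. Using $1/L\le2\rho$, we obtain for $v\in V$
$$\|\varphi(\xi(v))\|_*\lesssim1,\qquad\|\omega(\xi(v))\|_*\lesssim1/\rho.\tag{9}$$

The following symbols, indexed by the subsets $S\subseteq V$, sum to one:
$$\pi_S=\prod_{v\in S}\big(1-\varphi(\xi(v))\big)\prod_{v\notin S}\varphi(\xi(v)).$$
Suppose that $\psi_r\pi_S$ is nonzero at some $\xi$. Every $v\notin S$ then satisfies $\|\xi(v)\|_{\mathbb Z}<\rho\le|\xi'|/K$. Thus $S$ contains the set (7) for $\ell=\xi$. In particular, it contains a basis $B_S$ whose barycentric coordinates $\lambda_v$ are bounded by $\beta$, and
$$\psi_r\pi_SA_uF_u=\sum_{v\in B_S}\lambda_v(u)\,\psi_r\pi_SA_uF_v.\tag{10}$$

Fix $v\in B_S$. Write $t=\xi(v)$ and $t'=\xi'\cdot(u-v)$, so that $\xi(u)=t+t'$. The identity
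$$(t+t')\,a(t+t')=t\,a(t)+t'e^{2\pi it}a(t')$$
implies
$$(e^{2\pi it}-1)\big(a(t+t')-a(t)\big)=2\pi it'\,\big(e^{2\pi it}a(t')-a(t+t')\big)\,a(t).$$
Multiplying by $\omega(t)$, we find
$$(1-\varphi(t))\,a(t+t')=\Big[1-\varphi(t)+2\pi it'\,\omega(t)\big(e^{2\pi it}a(t')-a(t+t')\big)\Big]\,a(t).$$
The symbol $\pi_S$ contains the factor $1-\varphi(t)$. By (8) and (9), it follows that $\psi_r\pi_SA_u=TA_v$ for an operator $T$ with
$$\|T\|_*\lesssim1+r/\rho\lesssim K.$$
Each term of (10) is therefore $O(\beta K\zeta)$ at $x=0$. Summing over the at most $2^m$ sets $S$ completes the proof. ∎

### 3.3 Bound for the nonlinear problem

**Theorem 3.3.** *Let $V$ be $(M,K,\beta)$-separating with $|V|\le m$, and let $\eta=\delta/h^k\le1$. Then*
$$R(V,h,\delta)\lesssim h^k\Big[M^{-k}+\beta K\log(2\beta M)\big(\eta+h\beta KM^k\big)\Big].$$

*Proof.* Let $g,\tilde g$ satisfy (4). For $v\in V$, Lemma 3.1 gives $\|G_v\|_\infty\lesssim h^k$. We also have $\|D^kG_u\|\le2$ for all $u\in U$. The Landau–Kolmogorov inequality, applied along lines, yields $\operatorname{Lip}(G_v)\lesssim h^{k-1}$. Put $\beta_u=1$ for $u\in V$ and $\beta_u=\beta$ otherwise. By affinity,
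$$\|G_u\|_\infty\lesssim\beta_uh^k,\qquad\operatorname{Lip}(G_u)\lesssim\beta_uh^{k-1}.\tag{11}$$

Fix $y_*\in\mathbb R^n$. Let $X$ be the matrix with columns $g_0(y_*),\dots,g_d(y_*)$, so that $X\bar u=g(y_*,u)$ and $X$ has norm $O(1)$. Define
$$F_u(x)=h^{-k}G_u(y_*+hXx).$$
Then $\|D^kF_u\|\lesssim1$ for $u\in U$, and $\|F_v\|_\infty\lesssim1$ for $v\in V$.

For $y=y_*+hXx$ and $0\le\tau\le1$, the Lipschitz continuity and boundedness of $g$ give
$$\Phi_u^{\tau h}(y)=y_*+hX(x+\tau\bar u)+O\big(h^2(1+|x|)\big).$$
Subtracting the integral equations of the two flows and using (6), we also have
$$\Phi_u(y)-\tilde\Phi_u(y)=\int_0^hG_u(\Phi_u^t(y))\,dt+O\big(h^2\|G_u\|_\infty\big).$$
Together with (11), these two formulas give
$$\Phi_u(y)-\tilde\Phi_u(y)=h^{k+1}\Big[A_uF_u(x)+O\big(\beta_uh(1+|x|)\big)\Big].\tag{12}$$

For $u=v\in V$, (4) and (12) imply
$$|A_vF_v(x)|\lesssim\eta+h(1+|x|)\le(\eta+hL)(1+|x|/L),\qquad L=\beta KM^k.$$
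Lemma 3.2 thus applies to a constant multiple of $F$, with $\zeta=\eta+hL$. We insert its conclusion into (12) at $x=0$, where the remainder $\beta h$ is at most $\zeta$. Since $y_*$ was arbitrary, (5) gives the claim. ∎

### 3.4 Choice of the inputs

We use two constructions. The first is a small cluster. The second perturbs a configuration of algebraic points, and its analysis uses the classical norm argument for badly approximable linear forms [14].

**Lemma 3.4.** *For $m\ge2d+1$ and $M\ge1$, there is an $(M,K,\beta)$-separating set $V\subset U$ with $|V|\le m$ and $\beta K\lesssim M^\gamma$.*

*Proof.* *The case $\gamma=2$.* Fix $2d+1$ points of $U$, any $d+1$ of which form a basis. Let $V$ be this set scaled by $1/(4\sqrt d\,M)$. Any $d+1$ points of $V$ then have width at least $c_1/M$ for a constant $c_1\in(0,1]$, and their barycentric coordinates are $O(M)$ on $U$.

If $|\nabla\ell|\le M$, then $|\ell(v)-\ell(v')|\le1/2$ for $v,v'\in V$. Therefore
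$$|\ell(v)-\ell(v')|\le\|\ell(v)\|_{\mathbb Z}+\|\ell(v')\|_{\mathbb Z}.$$
Put $K=2M/c_1$. If $d+1$ points of $V$ lay outside the set (7), the oscillation of $\ell$ on them would be less than $c_1|\nabla\ell|/M$, contrary to the bound on their width. So (7) contains at least $d+1$ points, and $\beta K\lesssim M^2$.

*The case $\gamma<2$.* By discarding inputs we may assume $1\le s\le d$ and $\gamma=d/s$. Fix a totally real number field $\mathbb F$ of degree $d$. Collect its real embeddings in a map
$$\sigma=(\sigma',\sigma''):\mathbb F\to\mathbb R^{d-s}\times\mathbb R^s.$$
The set $\Gamma=\mathbb Q^s\times\sigma(\mathbb F)$ is a dense $\mathbb Q$-subspace of $\mathbb R^{d+s}$. Scalar products of its elements are rational, because $\sigma(\alpha)\cdot\sigma(\tilde\alpha)$ is the trace of $\alpha\tilde\alpha$.

By density, we can fix $m=2d+1+s$ points
$$w_j=\big(z_j,\sigma'(\alpha_j),\sigma''(\alpha_j)\big)\in\Gamma\cap[-\tfrac12,\tfrac12]^{d+s}$$
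with two properties:

- any $d+s+1$ of the $w_j$ are affinely independent;
- any $d+1$ of the projections $(z_j,\sigma'(\alpha_j))$ form a basis of $\mathbb R^d$.

These points do not depend on $M$. For a small constant $\varepsilon_0$, let $V$ consist of
$$v_j=\big(z_j+\varepsilon\sigma''(\alpha_j),\ \sigma'(\alpha_j)\big),\qquad\varepsilon=\varepsilon_0M^{-d/s}.\tag{13}$$
Then $V\subset U$, and any $d+1$ of its points form a basis with barycentric coordinates bounded on $U$ by a constant $\beta$. Put $K=1/(\kappa\varepsilon)\ge M$, where $\kappa\in(0,1)$ is a constant chosen below.

Suppose that the set (7) has at most $d$ points for some $\ell$ with $0<|\nabla\ell|\le M$. Then there is a set $W$ of $d+s+1$ indices with
$$\|\ell(v_j)\|_{\mathbb Z}<\rho:=\kappa\varepsilon|\nabla\ell|\qquad(j\in W).$$
Write $\nabla\ell=(\xi_1,\xi_2)\in\mathbb R^s\times\mathbb R^{d-s}$, put $\Xi=(\xi_1,\xi_2,\varepsilon\xi_1)$, and fix $j_0\in W$. By (13),
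$$\ell(v_j)-\ell(v_{j_0})=\Xi\cdot(w_j-w_{j_0}).$$
The $d+s$ vectors $w_j-w_{j_0}$ with $j\in W\setminus\{j_0\}$ generate a full lattice. Their scalar products with $\Xi$ are within $2\rho$ of integers. Hence $|\Xi-\Xi^*|\le C_2\rho$ for some point $\Xi^*$ of the dual lattice.

The Gram matrix of the generators is rational, so the dual basis lies in $\Gamma$. Thus $\Xi^*=(z,\sigma(\alpha))$, where $D\alpha$ is an algebraic integer for a fixed $D\in\mathbb N$. There are finitely many choices of $W$ and $j_0$, so $C_2\ge1$ and $D$ can be chosen to depend only on the points $w_j$.

Take $\kappa=1/(4C_2)$. Then $|\sigma'(\alpha)|\le2M$ and $|\sigma''(\alpha)|\le2\varepsilon M$. The field norm of $D\alpha$ is an integer of modulus at most
$$(2DM)^d\varepsilon^s=(2D)^d\varepsilon_0^s.$$
For small $\varepsilon_0$ this is less than one, and so $\alpha=0$. It follows that
$$|\xi_2|\le C_2\rho\le\tfrac14|\nabla\ell|,\qquad|\xi_1|\le C_2\rho/\varepsilon=\tfrac14|\nabla\ell|,$$
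which is impossible. Hence $V$ is separating, with $\beta K\lesssim M^{d/s}$. ∎

## 4 Results

### 4.1 A fixed set of inputs

We call $V$ *resonant* if there is a nonconstant affine function $\ell$ such that the points $v\in V$ with $\ell(v)\notin\mathbb Z$ all lie in one hyperplane.

Every finite set of rational points is resonant, and so is every invertible affine image of such a set. This covers the vertices of $U$, uniform grids, and the sets $\{0,e_1,\dots,e_d\}$ and $\{0,\pm e_1,\dots,\pm e_d\}$ proposed in [1].

Every set with at most $2d+1$ points is resonant as well. Put up to $d$ of the points on a hyperplane. The others either lie in the zero set of a nonconstant affine function or form a basis. In the latter case, a barycentric coordinate serves as $\ell$.

In contrast, almost every set of $m\ge2d+2$ points is nonresonant. For points in general position, resonance requires $\ell$ to be an integer at $d+2$ of them. Given $d+1$ of these points, this confines the last one to a countable union of hyperplanes.

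**Theorem 4.1.** *Let $V\subset U$ be a fixed finite set that spans.*

*(a) If $V$ is resonant, then $R(V,h,\delta)\asymp\delta+h^k$ for all $h=1/p$ and $\delta\in[0,1]$, with constants that also depend on $V$.*

*(b) If $V$ is not resonant, then $R(V,h,\delta)/h^k\to0$ as $h\to0$ and $\delta/h^k\to0$.*

*Proof.* (a) Resonance gives (3) with $K=\infty$ and $M=\max\{1,|\nabla\ell|\}$. The claim follows from Lemmas 2.1 and 3.1.

(b) Let $\beta$ bound the barycentric coordinates on $U$ of all bases in $V$, and fix $M\ge1$. We claim that $V$ is $(M,K,\beta)$-separating for some $K$.

Suppose not. Since $V$ is finite, there are then a subset $W\subseteq V$ whose complement lies in a hyperplane, and affine functions $\ell_i$ with
$$0<|\nabla\ell_i|\le M,\qquad\max_{w\in W}\frac{\|\ell_i(w)\|_{\mathbb Z}}{|\nabla\ell_i|}\to0.$$
As $V$ spans, we can fix $w_0\in W$. Along a subsequence, one of the following holds.

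- $\nabla\ell_i\to\xi\ne0$. Then $\xi\cdot(w-w_0)\in\mathbb Z$ for all $w\in W$.
- $\nabla\ell_i\to0$ and $\nabla\ell_i/|\nabla\ell_i|\to\xi$. Then $\xi\cdot(w-w_0)=0$ for all $w\in W$.

In both cases $V$ is resonant, a contradiction.

Theorem 3.3 now gives $\limsup R/h^k\lesssim M^{-k}$, and $M$ is arbitrary. ∎

### 4.2 The best set of $m$ inputs

**Theorem 4.2.** *Let $m\ge d+1$, $h=1/p$, $\delta\in[0,1]$ and $\eta=\delta/h^k$.*

*(a) If $m\le2d$ or $\eta\ge1$, then $R_m(h,\delta)\asymp\delta+h^k$.*

*(b) Let $m\ge2d+1$ and $0<\eta\le1$. With $\gamma$ as in (2),*
$$R_m(h,\delta)\gtrsim h^k\,\eta^{\frac{k}{k+\gamma}}.$$
*If in addition $\eta\ge h^{1/2}$, then*
$$R_m(h,\delta)\lesssim h^k\Big(\eta\log\frac e\eta\Big)^{\frac{k}{k+\gamma}}.$$

*Proof.* (a) The upper bound is Lemma 3.1 for a fixed basis. Lemma 2.1 gives $R_m\ge\delta/2$, which suffices when $\eta\ge1$. For $m\le2d$, Lemmas 2.1 and 2.3 with $M=1$ also give $R_m\gtrsim h^k$.

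(b) For the lower bound, apply Lemmas 2.1 and 2.3 with $M=\eta^{-1/(k+\gamma)}$. Both $M^\gamma\delta$ and $(h/M)^k$ equal $h^k\eta^{k/(k+\gamma)}$.

For the upper bound, take the set from Lemma 3.4 with
$$M=\big(\eta\log(e/\eta)\big)^{-1/(k+\gamma)}\ge1.$$
Then $\log(2\beta M)\lesssim\log(e/\eta)$, and
$$h\beta KM^k\lesssim hM^{k+\gamma}\le h/\eta\le\eta.$$
Theorem 3.3 gives
$$R_m\lesssim h^k\big(M^{-k}+M^\gamma\eta\log(e/\eta)\big)=2h^kM^{-k}.\qquad∎$$

Table 1 summarizes the four regimes.

| Number of models | Optimal loss | Inputs attaining it |
|---|---|---|
| $d+1\le m\le2d$ | $h^k$ | any fixed basis |
| $2d+1\le m\le5d/2+1$ | $h^k\eta^{k/(k+2)}$ | a cluster of diameter $O(1/M)$ |
| $5d/2+1<m<3d+1$ | $h^k\eta^{k/(k+d/s)}$ | the points (13) |
| $m\ge3d+1$ | $h^k\eta^{k/(k+1)}$ | the points (13) with $s=d$ |

*Table 1: The optimal loss for $h^{1/2}\le\eta\le1$, up to a logarithmic factor in the last three rows. Here $s=m-2d-1$.*

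**Corollary 4.3.** *For every finite $V\subset U$ and every $h$, we have $R(V,h,\delta)/\delta\to\infty$ as $\delta\to0^+$.*

*Proof.* Apply the lower bound of Theorem 4.2(b) with $m=\max\{|V|,2d+1\}$. Its exponent $k/(k+\gamma)$ is less than one. ∎

### 4.3 Example

Consider Lipschitz systems with one input, so that $k=d=1$, and let $h^{3/2}\le\delta\le h$. Up to logarithmic factors, the optimal losses are
$$h\quad(m=2),\qquad\delta^{1/3}h^{2/3}\quad(m=3),\qquad\delta^{1/2}h^{1/2}\quad(m\ge4).$$
For every fixed equispaced grid, however fine, the loss has order $h$.

Four inputs attain the last rate if the equispaced grid is slightly detuned:
$$V=\{-1,\ -\tfrac13+\varepsilon,\ \tfrac13+\varepsilon,\ 1\},\qquad\varepsilon=\varepsilon_0\sqrt{\eta\log(e/\eta)}.$$
This is (13) with $\mathbb F=\mathbb Q$ and the points $w_j=(\pm1,0)$, $(\pm\frac13,1)$, no three of which are collinear. The restriction to $[-\frac12,\frac12]^2$ in Lemma 3.4 served only to ensure $V\subset U$, which holds here for small $\varepsilon_0$.

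## 5 Discussion of the consequences and limitations

**Consequences.** Take $V$ to be the vertices of $U$, as in [1]. For Lipschitz systems, Theorem 4.1 shows that the order $\delta+h$ of the bounds (E1) and (E2) is optimal among all transformations. For smoother systems, another transformation achieves $\delta+h^k$, and none does better.

Read for time-$h$ maps, the bound (E3) would give zero loss for exact models. Theorem 4.1 shows that this step from continuous to discrete time fails. By Corollary 4.3, no other algorithm and no other finite input set can restore a bound proportional to $\delta$. The continuous-time statement, in which the models are vector fields, is not affected.

Our results also bear on the exponential number of models that [1] lists as a limitation. For $h^{1/2}\le\eta\ll1$, the loss with $3d+1$ well-chosen models is of smaller order than the loss with all $2^d$ vertices. Further models cannot improve its exponent.

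**Limitations.** In Theorem 4.2(b), the two bounds differ by a logarithmic factor, and the upper bound requires $\delta\ge h^{k+1/2}$. This restriction comes from freezing the vector fields in (12). For smaller $\delta$ the lower bound remains valid, but we have not shown that it is sharp. In particular, we do not know whether $R(V,h,0)$ vanishes for some nonresonant $V$.

The results concern open-loop control with full-state models. They do not cover controllers that keep learning from the plant. They are worst-case statements, and the hard systems oscillate on spatial scales of order $h$ or finer. The constants depend on $d,n,k,m$. Finally, we make no claim that the transformation of Section 3 can be computed efficiently.

## 6 Conclusion

The accuracy of the autonomous models alone does not determine the achievable control performance. For control-affine systems, the sampling time and the arithmetic of the input values also enter. The usual input sets lose the order $h^k$ even with exact models. Suitably chosen inputs overcome this barrier, and for $\delta\ge h^{k+1/2}$ we have determined the optimal exponent for every number $m\ge d+1$ of models. Extending the matching upper bound to smaller model errors remains open.
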